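# A short proof of the convergence rate theorem for asynchronous iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of the theorem of Feyzmahdavian and Johansson on totally asynchronous iterations of block-maximum norm pseudo-contractions. The theorem bounds the error of each node by a multiple of any decreasing rate function that meets an asymptotic condition on the delays and update intervals. We divide the error produced by each update by the rate function, and observe that every late quotient is dominated by an earlier one. The argument needs no lemma, no preliminary bound on the iterates and no case distinction. It proves the theorem in full and identifies the best constant for each trajectory.**

## I. INTRODUCTION

In an asynchronous iteration, the nodes of a network update at their own pace, using whatever data has reached them. No node has to wait for another, but the data may be old. How fast such an iteration converges therefore depends on the schedule as well as on the map being iterated.

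The subject goes back to the work of Chazan and Miranker [1] on linear systems. Baudet [2] treated nonlinear contractions with unbounded delays, and Bertsekas [3] and Bertsekas and Tsitsiklis [4] developed a general convergence theory based on nested product sets. These analyses divide time into rounds in which every node makes progress; see El Baz [5] for a survey. Feyzmahdavian and Johansson [6, Theorem 1] found a criterion that turns possibly unbounded estimates of the delays and update intervals into a rate for each node. Their proof imports a bound on all iterates from [4], uses it to verify the rate on an initial time interval, and continues by an induction with separate cases for idle and active nodes. They later gave a streamlined treatment [7], which reduces the iteration to a scalar delay inequality and then applies a sequence lemma.

We prove the theorem of [6] by comparing each update with a single earlier one, namely the update that produced its least accurate input. Relative to the target rate, a sufficiently late update is at least as accurate as this predecessor. The worst update is therefore among the first finitely many, which proves the theorem.

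The ingredients have clear precedents. The two one-step estimates that we combine both occur in [6]. Weighting an error by a target rate and showing that its running maximum stops growing is a Razumikhin-type device from the theory of delay equations, used for unbounded delays by Chen and Wang [8], among others. Following a delayed argument back in time is also standard for difference equations (see, *e.g.*, [9]). Our contribution is the observation that, when these ideas are applied to individual updates, the remaining stages of the earlier proofs can be dropped.

Section II describes the model. Section III proves the theorem, derives explicit rates, and compares the argument with those of [6] and [7]. Section IV gives an application to power control, and Section V concludes.

### A. Notation and Preliminaries

We write $\mathbb{N}_0$ for the non-negative integers and $\mathbb{R}_+$ for the non-negative reals. Iteration times always belong to $\mathbb{N}_0$. A vector $x\in\mathbb{R}^n$ is split into blocks $x_i\in\mathbb{R}^{n_i}$, $i=1,\dots,m$. Given norms $\|\cdot\|_i$ on the blocks and weights $w_i>0$, the *block-maximum norm* is

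$$\|x\|_b^w=\max_{1\le i\le m}\frac{\|x_i\|_i}{w_i}.$$

## II. TOTALLY ASYNCHRONOUS ITERATIONS OF PSEUDO-CONTRACTIONS

Let $f=(f_1,\dots,f_m):\mathbb{R}^n\to\mathbb{R}^n$ have a fixed point $x^\star$. We call $f$ a *pseudo-contraction* with modulus $c\in[0,1)$ if

$$\|f(x)-x^\star\|_b^w\le c\,\|x-x^\star\|_b^w,\qquad x\in\mathbb{R}^n. \tag{1}$$

Node $i$ holds the block $x_i$ and recomputes it at the times $t_0^i<t_1^i<\cdots$, which form a set $T^i$. At time $t$, it sees the value that block $j$ had at time $\tau_j^i(t)\in\{0,\dots,t\}$. The iteration is thus

$$x_i(t+1)=\begin{cases}f_i\big(x_1(\tau_1^i(t)),\dots,x_m(\tau_m^i(t))\big), & t\in T^i,\\ x_i(t), & t\notin T^i.\end{cases} \tag{2}$$

**Assumption 1 (Total Asynchronism [4])** *For all $i$ and $j$, the set $T^i$ is infinite, and $\tau_j^i(t)\to\infty$ as $t\to\infty$ in $T^i$.*

We denote the error of node $i$ by

$$e_i(t)=\frac{1}{w_i}\|x_i(t)-x_i^\star\|_i .$$

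## III. MAIN RESULTS

We begin with the main theorem of [6].

**Theorem 1 (Feyzmahdavian and Johansson [6])** *Consider the iteration* (2) *under Assumption 1 and the following hypotheses.*

*i) The map $f$ satisfies* (1) *with $c\in[0,1)$.*

*ii) For some functions $\beta^i:\mathbb{R}_+\to\mathbb{R}_+$ and some $\Delta\in\mathbb{N}_0$, and for all $i$ and $k$,*

$$t-t_k^i\le\beta^i(t)\le t\qquad\text{whenever } t\in(t_k^i,t_{k+1}^i] \text{ and } t\ge\Delta. \tag{3}$$

*iii) The function $\lambda:\mathbb{R}_+\to(0,\infty)$ is non-increasing, tends to zero, and satisfies, for all $i$ and $j$,*

$$c\lim_{t\to\infty}\frac{\lambda\big(\tau_j^i(t)-\beta^j(\tau_j^i(t))\big)}{\lambda(t)}<1. \tag{4}$$

*Then there is a constant $M>0$ such that, for all $i$ and $k$,*

$$e_i(t)\le M\lambda(t_k^i),\qquad t\in(t_k^i,t_{k+1}^i]. \tag{5}$$

Positivity of $\lambda$ is implicit in [6], since $\lambda$ is monotone and appears in the denominator of (4).

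*Proof:* The block $x_i$ is constant on $(t_k^i,t_{k+1}^i]$, so (5) says exactly that $M$ bounds the ratios

$$r_i(t)=\frac{e_i(t+1)}{\lambda(t)},\qquad t\in T^i.$$

By Assumption 1 and (4), there is a $\bar t$ such that, for all $i$, $j$ and all $t\in T^i$ with $t>\bar t$, the time $\tau=\tau_j^i(t)$ satisfies

$$\tau\ge\Delta,\qquad \tau>t_0^j,\qquad c\lambda\big(\tau-\beta^j(\tau)\big)\le\lambda(t). \tag{6}$$

Given such $i$ and $t$, choose $j$ to maximize $e_j(\tau_j^i(t))$, and let $s$ be the last element of $T^j$ strictly before $\tau=\tau_j^i(t)$. By (1) and (2),

$$e_i(t+1)\le c\,e_j(\tau)=c\,e_j(s+1). \tag{7}$$

By (3) we have $s\ge\tau-\beta^j(\tau)$, so (6) and the monotonicity of $\lambda$ give

$$c\lambda(s)\le\lambda(t). \tag{8}$$

Hence $r_i(t)\le r_j(s)$, where $s<t$. Repeating this step, we reach a time at most $\bar t$. The largest of the finitely many ratios with $t\le\bar t$ therefore bounds them all. ∎

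**Remark 1 (The constant)** The proof shows that, for a given trajectory, (5) holds if and only if

$$M\ge M^\star:=\max\{r_i(t) : 1\le i\le m,\ t\in T^i,\ t\le\bar t\}.$$

The explicit constant found in the proof in [6] also follows. By (1) and (2), every error at a positive time is at most some error at an earlier time, so no error exceeds $\|x(0)-x^\star\|_b^w$. Thus $M^\star\le\|x(0)-x^\star\|_b^w/\lambda(\bar t)$.

**Remark 2 (The hypotheses)** Apart from the positivity of $\lambda$, conditions ii) and iii) served only to produce (8). Let $s_j^i(t)$ be the last element of $T^j$ strictly before $\tau_j^i(t)$, which exists for large $t\in T^i$ by Assumption 1. Under that assumption and i), the same proof gives (5) for every positive function $\lambda$ such that

$$c\lambda\big(s_j^i(t)\big)\le\lambda(t)\qquad\text{for all } i,j \text{ and all large } t\in T^i. \tag{9}$$

Neither monotonicity, nor the existence of a limit, nor a strict inequality is needed.

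We next recover the explicit rates of [6, Theorems 2 and 3]; rates of the same form appear in [7]. In [6], the strict condition (4) is checked for slightly slower rates than the stated ones. Since (9) allows equality, we can use the stated exponents directly. We start with bounded delays.

**Theorem 2** *Let Assumption 1 hold, and let $f$ satisfy* (1) *with $c\in(0,1)$. Suppose that $t_{k+1}^j-t_k^j\le B_j$ and $t-\tau_j^i(t)\le D_j$ for all $i,j,k$ and all $t\in T^i$. Then* (5) *holds with*

$$\lambda(t)=c^{t/L},\qquad L=\max_j\,(B_j+D_j).$$

*Proof:* For large $t\in T^i$, we have $s_j^i(t)\ge\tau_j^i(t)-B_j\ge t-L$. Hence $c\lambda(s_j^i(t))\le c\cdot c^{(t-L)/L}=\lambda(t)$, which is (9). ∎

The partially asynchronous model of [4] has $B_j=B$ and $D_j=B-1$, which gives the rate $c^{1/(2B-1)}$ of [6, Theorem 2]. Delays that may grow linearly lead to a polynomial bound.

**Theorem 3** *Let Assumption 1 hold, and let $f$ satisfy* (1) *with $c\in(0,1)$. Suppose that $t_{k+1}^j-t_k^j\le B$ and $t-\tau_j^i(t)\le\alpha t$ for all $i,j,k$ and all large $t\in T^i$, where $\alpha\in(0,1)$. Then* (5) *holds with*

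$$\lambda(t)=\Big(\frac tB+1\Big)^{-\xi},\qquad \xi=\frac{\ln c}{\ln(1-\alpha)}.$$

*Proof:* For large $t\in T^i$, we have $s_j^i(t)\ge(1-\alpha)t-B$, or equivalently,

$$s_j^i(t)+B/\alpha\ge(1-\alpha)(t+B/\alpha).$$

Since $(1-\alpha)^\xi=c$, the function $(t+B/\alpha)^{-\xi}$ satisfies (9). It is at most $B^{-\xi}(t/B+1)^{-\xi}$, and the claim follows. ∎

We now compare the proof of Theorem 1 with the two earlier arguments known to us. The proof in [6] fixes $M$ in advance and propagates (5) through every time step. This is why it needs the bound from [4], a verification on an initial interval, and separate treatment of idle and active steps. In our proof, idle steps carry no ratio, and $M$ is chosen last, as a bound for a finite set. The descent is a form of induction, but its initial cases require no estimate.

The treatment in [7] has two stages. The first derives a scalar inequality of the form

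$$V(t+1)\le c\max_{\ell\in W(t)}V(\ell), \tag{10}$$

where $W(t)$ is a window of past times. The second is a separate lemma [7, Lemma 3.3] that bounds the solutions of such inequalities. Our proof has no reduction stage and defines no windows. Moreover, the natural reduction takes $V(t)=\|x(t)-x^\star\|_b^w$, with a window containing the time stamps of all data used to compute the blocks of $x(t+1)$. This forgets which node each delay belongs to, and it can give less than Theorem 1.

**Example 1** Let $m=2$ and $c\in(0,1)$, and let $B\ge2$ be an integer. For $i=1,2$, take

$$T^1=\mathbb{N}_0,\qquad T^2=B\mathbb{N}_0,\qquad \tau_1^i(t)=\max\{t-B,0\},\qquad \tau_2^i(t)=t.$$

Theorem 1, with $\beta^1=1$ and $\beta^2=\Delta=B$, gives $V(t)=O(\rho^t)$ for every $\rho\in(c^{1/(B+1)},1)$.

For $kB\le t<(k+1)B$, the block $x_2(t+1)$ was computed from data with time stamp $\ell=\max\{(k-1)B,0\}$, so $\ell\in W(t)$. The sequence $U(t)=c^{\lceil t/(2B)\rceil}$ satisfies

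$$U(t+1)=c^{\lceil(k+1)/2\rceil}=c\,U(\ell),$$

and hence solves (10). With these windows, (10) alone therefore yields no geometric rate better than $c^{1/(2B)}$, which is strictly slower than $c^{1/(B+1)}$.

## IV. ASYNCHRONOUS POWER CONTROL IN WIRELESS NETWORKS

In the application studied in [6], $m$ users adjust their transmit powers $p\in\mathbb{R}_+^m$ by running (2) with scalar blocks and an interference function $I:\mathbb{R}_+^m\to\mathbb{R}_+^m$ in place of $f$. Following [10], $I$ is called *$c$-contractive*, with $c<1$, if it is positive and monotone and there is a vector $v>0$ such that

$$I(p+\epsilon v)\le I(p)+c\epsilon v\qquad\text{for all } p\ge0,\ \epsilon>0.$$

Such a function has a unique fixed point $p^\star$ [10].

**Corollary 1** *Let $I$ be $c$-contractive with $c\in(0,1)$, let $p(0)\ge0$, and let the update times and delays be as in Theorem 2. Then there is an $M>0$ such that, for all $i$ and $k$,*

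$$\frac{1}{v_i}|p_i(t)-p_i^\star|\le M c^{t_k^i/L},\qquad t\in(t_k^i,t_{k+1}^i].$$

*Proof:* For $p\ge0$, put $\epsilon=\max_i|p_i-p_i^\star|/v_i$. Then $p\le p^\star+\epsilon v$ and $p^\star\le p+\epsilon v$, and applying $I$ gives $|I_i(p)-p_i^\star|\le c\epsilon v_i$. Thus (1) holds on $\mathbb{R}_+^m$ with $w=v$. The proofs above use (1) only at the delayed vectors in (2), which all lie in $\mathbb{R}_+^m$, so Theorem 2 applies. ∎

When all users share the same bounds $B_j$ and $D_j$, this is the rate in [6, Corollary 1].

## V. CONCLUSIONS AND FUTURE DIRECTIONS

We have derived the convergence rate theorem of [6] from one comparison, between an update and the update that supplied its least accurate input. The same comparison locates the best constant and works under the weaker condition (9).

The argument uses the maximum norm to hold a single input responsible for each error. It would be interesting to know whether following a weighted family of inputs gives similarly short proofs for relaxed asynchronous iterations in the Euclidean norm.
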